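# Information Loss and Efficient Estimation in Block-Conditional Missing at Random Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a block-conditional missing at random (BCMAR) model, the chance that a variable is recorded may depend on unrecorded values in earlier blocks. Zhou, Little and Kalbfleisch (2010) fit such models by a reduced likelihood that ignores each record after its first incomplete block, and they ask how much information this costs. We answer the question for any number of blocks, general sample spaces, missing values within blocks, and parametric or unrestricted models for the data. Under a positivity condition, the efficient information is the information in the reduced likelihood plus one explicit term for each incomplete history. The formula holds even where the missing-data mechanism is not identified. For categorical variables with $K_1,\dots,K_B$ levels, the reduced estimate is efficient at every positive distribution if $K_1\ge\dots\ge K_B$, and at almost none otherwise. A noniterative correction is efficient at every positive distribution in both cases. For normal blocks, the same rule holds almost everywhere, with dimensions in place of numbers of levels.

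**Key words and phrases:** Block-conditional MAR models, categorical data, completeness, reduced likelihood, semiparametric efficiency.

## 1. Introduction

When variables are collected in stages, nonresponse at one stage often depends on the values at earlier stages, whether or not those were recorded. Such data are not missing at random (MAR) in the sense of Rubin (1976), and the ignorable likelihood can give biased estimates. A full likelihood requires a model for the missing-data mechanism, which is hard to check. Zhou, Little and Kalbfleisch (2010), henceforth ZLK, described a class of mechanisms for which that model can be avoided by discarding some data. This paper determines what the discarded data are worth.

Write the variables for one case as $Z=(Z_1,\dots,Z_B)$, where each block $Z_j$ may be a vector. Let $F_j$ be the set of variables in block $j$, and let $R_j\subseteq F_j$ be the set that is observed. We write $Z_u$ for the variables in a set $u$, and $Z_{<j}$ for $(Z_1,\dots,Z_{j-1})$. The data are $n$ independent copies of $O=(R,Z_R)$. In a BCMAR model, $(Z,R)$ has density

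$$
p(z)\prod_{j=1}^B g_j(r_j\mid r_{<j},z_{<j},z_{r_j}).\tag{1.1}
$$

The mechanism $g=(g_1,\dots,g_B)$ is otherwise unspecified. In the *block-monotone reduced likelihood*, a case contributes

$$
\prod_{j:\ Z_{<j}\text{ fully observed}}p(Z_{R_j}\mid Z_{<j}).\tag{1.2}
$$

ZLK showed that, in a regular parametric model, the maximizer of this likelihood is consistent and asymptotically normal. They studied its efficiency in two examples, each with two blocks. For categorical variables with $J\ge K$ levels, it is the full maximum likelihood (ML) estimate whenever certain fitted probabilities lie in $[0,1]$. For a categorical variable followed by an exponential family outcome, they noted that it usually is not. They left more blocks, other types of variable and missing values within blocks to future work.

Later work on these models has mainly concerned validity and identification. Little and Zhang (2011) applied ignorable likelihoods to subsamples, and Little, Rubin and Zangeneh (2017) gave conditions for ignoring the mechanism for part of a parameter. In graphical terms, (1.1) contains "colluders," which prevent nonparametric identification of the mechanism (Bhattacharya et al., 2019; Nabi, Bhattacharya and Shpitser, 2020). Tikka and Karvanen (2024) characterized when categorical variables restore identification, and Guo and Nabi (2026) developed weighting estimators for graphical models. Efficiency bounds are known under MAR (Robins, Rotnitzky and Zhao, 1994; Tsiatis, 2006) and under no self-censoring (Malinsky, Shpitser and Tchetgen Tchetgen, 2022). Bolouri (2026) studied the cost of discarding data under monotone sequential MAR. We know of no efficiency bound for the BCMAR class.

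Our calculation uses several existing ideas. Finding the functions orthogonal to the scores of the mechanism is the method of Robins, Rotnitzky and Zhao (1994). Estimating functions whose conditional mean vanishes at every value of an unobserved variable are the basis of functional differencing (Bonhomme, 2012; Bonhomme, Jochmans and Weidner, 2026). The link between efficiency gains and overidentification is developed by Chen and Santos (2018) and, with unidentified nuisance parameters, by Argañaraz and Escanciano (2026). With two blocks, the discarded cases form a sample from a mixture whose components are also sampled separately, as in Hall and Titterington (1984) and the label shift problem (Lee, Ma and Zhao, 2025). The contribution here is the exact decomposition for (1.1), including distributions at which the mechanism is unidentified, and the criteria that follow from it.

Section 2 derives the bound. Section 3 shows that, when $p$ is unrestricted, discarded cases help precisely when they identify their own mechanism and have restrictions left over. Section 4 treats categorical data, giving an efficient noniterative estimate and extending the exact ML result of ZLK to any number of blocks. Section 5 gives a numerical example. Section 6 considers normal and exponential family outcomes, and Section 7 discusses the limits of the results.

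## 2. The Efficiency Bound for Block-Conditional MAR Models

### 2.1 Conditions and Definitions

Each variable takes values in a Borel subset of a Euclidean space. The density $p$ is positive with respect to a product of $\sigma$-finite measures, one for each variable. Identities between functions hold almost everywhere. Let $\mathcal R_j$ be the set of patterns possible in block $j$. We assume the following.

**(C1)** $F_j\in\mathcal R_j$ for every $j$, and $\emptyset\in\mathcal R_j$ for $j\ge2$.

**(C2)** For some $\varepsilon>0$, $g_j(u\mid\cdot)\ge\varepsilon$ for every $j$ and $u\in\mathcal R_j$.

Fully observed covariates can be placed in block 1. Some results need only a weaker form of (C2).

**(C2′)** Every $g_j(u\mid\cdot)$ is positive, and $g_j(F_j\mid r_{<j},z_{<j},z_j)\ge\kappa(r_{<j},z_{<j})>0$ for some measurable function $\kappa$.

We speak of *whole blocks* if $\mathcal R_j=\{\emptyset,F_j\}$ for all $j$. In that case the second part of (C2′) follows from the first, so logistic mechanisms with unbounded predictors are allowed.

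A *history* for block $j$ is an element $r$ of $\mathcal R_1\times\dots\times\mathcal R_{j-1}$. Whenever $r$ and $j$ appear together, they are related in this way. Let $Z_r$ and $Z_{\bar r}$ be the observed and missing parts of $Z_{<j}$ under $r$. The history is *complete* if nothing is missing, as is true of the empty history for block 1. Put

$$
w_r=P(R_{<j}=r\mid Z),\qquad w_{(r,u)}=P(R_{<j}=r,\ R_j=u\mid Z).
$$

By (1.1), $w_{(r,u)}$ is a function of $(Z_{<j},Z_u)$. For a function $d$ of $Z_{\le j}$, define

$$
d_u=E(d\mid Z_{<j},Z_u),\qquad T_rd=1(R_{<j}=r)\,d_{R_j}.\tag{2.1}
$$

The model for $Z$ enters through a family of paths $p_t$ through $p$, differentiable in quadratic mean, whose scores $s$ form a linear space $\mathcal T$. In a parametric model, $\mathcal T$ is spanned by the components of the usual score. If $p$ is unrestricted, $\mathcal T$ consists of all bounded functions with mean zero. The target is a real parameter $\psi(p)$ whose derivative $\dot\psi(s)$ along these paths is linear in $s$.

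Write $s_j=E(s\mid Z_{\le j})-E(s\mid Z_{<j})$. The score of (1.2) is the sum of $T_rs_j$ over complete histories. Its information and the corresponding variance are

$$
\mathcal I_{\rm bm}(s)=\sum_{r\text{ complete}}E(T_rs_j)^2,\qquad
V_{\rm bm}=\sup_{s\in\mathcal T}\frac{\dot\psi(s)^2}{\mathcal I_{\rm bm}(s)},
$$

with $0/0=0$. In a regular parametric model, $V_{\rm bm}$ is the asymptotic variance of the reduced ML estimate of $\psi$. We assume $V_{\rm bm}<\infty$.

A *mechanism score* for block $j$ is a bounded function $h_j$ of $(R_{\le j},Z_{<j},Z_{R_j})$ with $E(h_j\mid R_{<j},Z_{\le j})=0$. It is the score of the BCMAR path $g_j(1+th_j)$.

A mechanism $g'$ satisfying (C2), with its own constant, is *compatible* if $(p,g')$ and $(p,g)$ give the same distribution of $O$. An estimator is *regular* if its centered and scaled limit distribution is the same along all paths $(p_t,g'_j(1+th_j))$ with $g'$ compatible and $t$ of order $n^{-1/2}$. An estimator depends only on the observed data. Hence any estimator that is regular in the usual sense at every point of the model has this property.

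The observed-data score of such a path is $E_{g'}(s+\sum_jh_j\mid O)$. A *gradient* is a square-integrable function of $O$ with mean zero whose covariance with each of these scores is $\dot\psi(s)$.

We use the following standard result (van der Vaart, 1998, Theorem 25.20 and Lemma 25.23). If the scores form a cone, convex or not, and a gradient exists, then the limit distribution of every regular estimator has variance at least that of the minimum-variance gradient. An asymptotically linear estimator with that gradient as its influence function is regular and attains the bound.

### 2.2 The Bound

Two spaces describe what can be learned from block $j$ after a history $r$. Let $D_r$ consist of the functions $d$ of $(Z_r,Z_j)$ such that $E(d^2\mid Z_{<j})<\infty$, $E(T_rd)^2<\infty$, and

$$
E(d\mid Z_{<j})=0,\qquad d_u\text{ is a function of }(Z_r,Z_u)\text{ for every }u\in\mathcal R_j.\tag{2.2}
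$$

Thus $T_rd$ can be computed from $O$, although the conditioning in (2.2) includes the missing history. Under (C2), the moment conditions reduce to $Ed^2<\infty$, so $D_r$ does not depend on the mechanism.

Next consider a family $v=(v_u)$ of bounded functions $v_u(Z_{<j},Z_u)$, indexed by the nonempty $u\in\mathcal R_j$. Call it *invisible at $r$* if

$$
\sum_uv_u\text{ is a function of }Z_{<j},\qquad E(v_u\mid Z_r,Z_u)=0\text{ for every }u.\tag{2.3}
$$

Lemma 2 below shows that these families are the changes in the mechanism that leave no trace in the data. Define

$$
D_r^\circ=\Big\{d\in D_r:\ \sum_uE(v_ud_us)=0\text{ for all }s\in\mathcal T\text{ and all }v\text{ invisible at }r\Big\},
$$

$$
\Delta_r(s)=\sup_{d\in D_r^\circ}\frac{\{E(T_rd\cdot s)\}^2}{E(T_rd)^2}.\tag{2.4}
$$

**Theorem 1.** *Assume (C1) and (C2), and put*

$$
\mathcal I(s)=\mathcal I_{\rm bm}(s)+\sum_{r\text{ incomplete}}\Delta_r(s),\qquad
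V=\sup_{s\in\mathcal T}\frac{\dot\psi(s)^2}{\mathcal I(s)}.\tag{2.5}
$$

*(a) The minimum variance of a gradient is $V$. Hence $V$ is the efficiency bound for regular estimators, and it is the same for all compatible mechanisms.*

*(b) We have $0\le\Delta_r(s)\le E(T_rs_j)^2$. In a regular parametric model, the reduced ML estimate is efficient if and only if $E(T_rd\cdot s)=0$ for every incomplete $r$, every $d\in D_r^\circ$ and every $s\in\mathcal T$.*

*(c) Suppose that (C2) is weakened to (C2′). Then (2.5), computed with $D_r$ in place of $D_r^\circ$, is a lower bound for estimators that are regular along the paths through $(p,g)$. In particular, no information is lost if $D_r=\{0\}$ for every incomplete $r$.*

The upper bound in (b) is the information that block $j$ would supply if its missing history were revealed. Section 5 shows that both bounds in (b) can be attained.

### 2.3 Proof of the Bound

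We first find all estimating functions that are insensitive to the mechanism. Let $\mathcal N$ be the space of square-integrable functions of $O$ that have mean zero and are orthogonal to every mechanism score.

**Lemma 1.** *Under (C1) and (C2′), $\mathcal N$ is the orthogonal direct sum of the spaces $T_rD_r$ over all histories of all blocks. For $d\in D_r$ and square-integrable $s(Z)$,*

$$
E(T_rd\cdot s)=E(T_rd\cdot T_rs_j).\tag{2.6}
$$

*Proof.* Let $\mathcal H_j=\sigma(Z_{\le j},R_{\le j})$ and $\mathcal O_j=\sigma(\mathcal H_{j-1},R_j,Z_{R_j})$. In (1.1), the factors $g_1,\dots,g_{j-1}$ do not involve $z_j$, and $g_j$ involves only its observed part. None of these factors involves later blocks. Therefore, for a function $d$ of $Z_{\le j}$,

$$
E(d\mid\mathcal H_{j-1})=E(d\mid Z_{<j}),\quad E(d\mid\mathcal O_j)=d_{R_j},\quad E(s\mid\mathcal H_j)=E(s\mid Z_{\le j}).\tag{2.7}
$$

Take $d\in D_r$. Then $T_rd$ is $\mathcal O_j$-measurable, and $E(T_rd\mid\mathcal H_{j-1})=0$. It follows that spaces belonging to different blocks are orthogonal. Spaces belonging to different histories of one block have disjoint supports, so they too are orthogonal.

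The same two facts make $T_rd$ orthogonal to the mechanism scores of every block other than $j$. For block $j$, on the event $R_{<j}=r$,

$$
E(d_{R_j}h_j\mid\mathcal H_{j-1})=E(dh_j\mid\mathcal H_{j-1})=0,
$$

because $E(h_j\mid\mathcal H_{j-1},Z_j)=0$. Hence $T_rd\in\mathcal N$. To obtain (2.6), condition $s$ on $\mathcal H_j$, subtract $E(s\mid Z_{<j})$, and then condition on $\mathcal O_j$.

Conversely, let $f\in\mathcal N$. For a sequence $r$ of initial patterns, let $f_r$ be the restriction of $f$ to the pattern $(r,\emptyset,\dots,\emptyset)$. Put $f^j=f_{R_{\le j}}$, which is $f$ evaluated after erasing the blocks beyond $j$. We show by backward induction that $E(f\mid\mathcal H_j)=f^j$. This is clear for $j=B$.

Assume it for $j$. Fix a history $r$, a pattern $u\in\mathcal R_j$ with $u\ne F_j$, and a bounded function $b(Z_{<j},Z_u)$. Suppressing the conditioning arguments of $g_j$, the function

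$$
h_j=1(R_{<j}=r)\,b\,\kappa\,g_j(u)\left\{\frac{1(R_j=u)}{g_j(u)}-\frac{1(R_j=F_j)}{g_j(F_j)}\right\}
$$

is a mechanism score. It is bounded by (C2′). Thus

$$
0=E(f^jh_j)=E\big[w_r\,b\,\kappa\,g_j(u)\{f_{(r,u)}-f_{(r,F_j)}\}\big].
$$

Since $f^j$ is square integrable, $E(w_r\kappa f_{(r,F_j)}^2)<\infty$, and so $E(f_{(r,F_j)}^2\mid Z_{<j})<\infty$. As $b$ is arbitrary,

$$
f_{(r,u)}=E(f_{(r,F_j)}\mid Z_{<j},Z_u).\tag{2.8}
$$

For $j\ge2$, we may take $u=\emptyset$, and $f_{(r,\emptyset)}=f_r$. By (2.8), the function $d^r=f_{(r,F_j)}-f_r$ satisfies (2.2), with $d^r_u=f_{(r,u)}-f_r$. Summing over the histories for block $j$ gives

$$
f^j-f^{j-1}=\sum_rT_rd^r.
$$

By (2.7) and (2.8), $E(f^j\mid\mathcal H_{j-1})=f^{j-1}$, which completes the induction step. Each $T_rd^r=1(R_{<j}=r)(f^j-f^{j-1})$ is square integrable, so $d^r\in D_r$.

For $j=1$, (2.7), (2.8) and $Ef=0$ give $f^1=T_rd^r$, where $r$ is the empty history and $d^r=f_{(F_1)}\in D_r$. Adding the increments gives $f=\sum_rT_rd^r$. ∎

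The next lemma shows that the unidentified part of the mechanism can be varied one history at a time.

**Lemma 2.** *Assume (C1) and (C2).*

*(a) If $g'$ is compatible, then $(w'_{(r,u)}-w_{(r,u)})_{u\ne\emptyset}$ is invisible at $r$, for every history $r$.*

*(b) Let $v$ be invisible at an incomplete history $r$. For small $|t|$, there is a compatible $g'$ with $w'_{(r,u)}=w_{(r,u)}+tv_u$ for $u\ne\emptyset$, and with every other $w_{(r',u')}$, $u'\ne\emptyset$, unchanged.*

*Proof.* The sum $\sum_{u\ne\emptyset}w_{(r,u)}=w_r-w_{(r,\emptyset)}$ is a function of $Z_{<j}$. The product $E(w_{(r,u)}\mid Z_r,Z_u)\,p(Z_r,Z_u)$ is the density of the observed values on the event $R_{\le j}=(r,u)$, so it is determined by the distribution of $O$. This proves (a).

For (b), add $tv_u$ to the conditional probability given $Z$ of each full pattern $(r,u,\emptyset,\dots,\emptyset)$. Subtract $t\sum_uv_u$ from that of $(r,\emptyset,\dots,\emptyset)$. The probabilities still sum to one, and by (C2) they remain bounded away from zero for small $|t|$.

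The only initial segments whose probabilities change are $(r,u)$ and $(r,\emptyset)$, followed by zero or more empty patterns. By (2.3), each changed probability depends only on the variables permitted in (1.1). Ratios of successive initial-segment probabilities therefore define a BCMAR mechanism $g'$.

The observed density on $(r,u,\emptyset,\dots,\emptyset)$ changes by $tE(v_u\mid Z_r,Z_u)p(Z_r,Z_u)=0$. On $(r,\emptyset,\dots,\emptyset)$ it changes by $-t\sum_uE(v_u\mid Z_r)p(Z_r)=0$. Hence $g'$ is compatible. ∎

*Proof of Theorem 1.* A function $f$ with mean zero is a gradient exactly when, for every compatible $g'$, it is orthogonal to the mechanism scores of $g'$ and satisfies $E_{g'}(fs)=\dot\psi(s)$ for all $s\in\mathcal T$.

The spaces $T_rD_r$ do not depend on $g'$. By Lemma 1, the first requirement therefore says that $f=\sum_rT_rd^r$ with $d^r\in D_r$. For such an $f$,

$$
E_{g'}(fs)-E_g(fs)=\sum_r\sum_{u\ne\emptyset}E\{(w'_{(r,u)}-w_{(r,u)})\,d^r_u\,s\}.
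$$

At a complete history, (2.3) forces $v=0$, so $D_r^\circ=D_r$. By the two parts of Lemma 2, the displayed difference vanishes for all compatible $g'$ and all $s\in\mathcal T$ if and only if every $d^r$ lies in $D_r^\circ$. The gradients are thus the elements $f$ of

$$
\mathcal N^\circ=\bigoplus_rT_rD_r^\circ
$$

that satisfy $E_g(fs)=\dot\psi(s)$ on $\mathcal T$.

The space $\mathcal N^\circ$ is closed, since it consists of the elements of $\mathcal N$ orthogonal to all differences $E_{g'}(s\mid O)-E_g(s\mid O)$. Its orthogonal summands are then closed as well. Let $\Pi$ be the projection onto $\mathcal N^\circ$ under the joint distribution of $(Z,R)$.

For a complete history, $s_j\in D_r$, and (2.6) shows that the projection of $s$ onto $T_rD_r$ is $T_rs_j$. For an incomplete history, the projection onto $T_rD_r^\circ$ has squared norm (2.4). Hence $E(\Pi s)^2=\mathcal I(s)$.

Every gradient satisfies $\dot\psi(s)=E(f\,\Pi s)$, so its variance is at least $V$. Conversely, $\Pi s\mapsto\dot\psi(s)$ is a well-defined linear functional with squared norm $V\le V_{\rm bm}<\infty$. Its Riesz representer in the closure of $\Pi\mathcal T$ is a gradient with variance $V$. The set of gradients is the same for all compatible mechanisms, and (a) follows.

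The inequality in (b) follows from (2.6) and the Cauchy–Schwarz inequality. In a parametric model, the two information matrices have the same inverse exactly when every $\Delta_r$ vanishes. This gives the rest of (b).

For (c), repeat the argument using only the paths through $(p,g)$. Then $\mathcal N$ takes the place of $\mathcal N^\circ$, and Lemma 2 is not needed. ∎

## 3. BCMAR Models with an Unrestricted Data Distribution

For whole blocks, the definitions simplify. The space $D_r$ consists of the square-integrable functions $d(Z_r,Z_j)$ with $E(d\mid Z_{<j})=0$. An invisible family is a single bounded function $v(Z_{<j})$ with $E(v\mid Z_r,Z_j)=0$. Given $Z_r$, these are null functions of the two conditional expectation operators between $Z_j$ and $Z_{\bar r}$.

Let $U_r$ be the essential union, over invisible $v$, of the sets

$$
\{z_r:E(v^2\mid Z_r=z_r)>0\}.
$$

By Lemma 2, $U_r$ is the set of observed histories at which $w_{(r,F_j)}$ is not identified.

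**Theorem 2.** *Suppose that $p$ is unrestricted, the blocks are whole, and (C2) holds. Then*

$$
D_r^\circ=\{d\in D_r:\ d=0\text{ when }Z_r\in U_r\}.\tag{3.1}
$$

*We have $V=V_{\rm bm}$ for the mean of every bounded function of $Z$ if and only if, for every incomplete $r$, each $d\in D_r$ vanishes when $Z_r\notin U_r$.*

*Proof.* Let $d\in D_r$ and let $v$ be invisible. Then $E(vd)=0$ by (2.2). Hence $E(vds)=0$ for every bounded $s$ with mean zero if and only if $vd=0$.

For fixed $z_r$, the function $v$ depends on $z_{\bar r}$ and the function $d$ depends on $z_j$. Since $p$ is positive, $vd=0$ means that, for almost every $z_r$, at least one of $v(z_r,\cdot)$ and $d(z_r,\cdot)$ is zero. An essential union is a countable union up to null sets, so (3.1) follows.

Multiplication by $1(Z_r\notin U_r)$ preserves $D_r$. The stated condition is therefore equivalent to $D_r^\circ=\{0\}$ for all incomplete $r$. If it holds, then $\mathcal I=\mathcal I_{\rm bm}$.

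If it fails, take $0\ne d\in D_r^\circ$ and $s=d$. Then (2.6) gives $\Delta_r(d)\ge E(T_rd)^2>0$. The forms $\mathcal I$ and $\mathcal I_{\rm bm}$ extend continuously to all square-integrable functions with mean zero, and both lie between $\varepsilon^BEs^2$ and $Es^2$. They thus correspond to distinct invertible operators. The quadratic forms of the two inverses differ at some function with mean zero, and by continuity at a bounded one, say $\phi$. For $\psi=E\phi(Z)$, these two values are $V$ and $V_{\rm bm}$. ∎

A discarded case can therefore be useless for two different reasons. Its distribution may be entirely absorbed by the mechanism, so that $D_r=\{0\}$. Alternatively, the mechanism may be unidentified, in which case even valid estimating functions give no gain to a regular estimator.

## 4. BCMAR Models for Multivariate Categorical Data

Let each block be a single variable with $K_j\ge2$ levels, and suppose that all $2^B$ patterns can occur. Let $\theta$ collect the free conditional probabilities $p(z_j\mid z_{<j})$. All cell probabilities and mechanism probabilities are assumed positive, so (C2) holds. The reduced ML estimate $\tilde\theta$ consists of the sample proportions of $Z_j$ given $Z_{<j}$ among cases observed through block $j$.

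A *stratum* is a pair $c=(r,z_r)$ with $r$ incomplete. Let $J_c$ be the number of possible values of $Z_{\bar r}$, and define the $J_c\times K_j$ matrix

$$
A_c=\big[p(z_j\mid z_r,z_{\bar r})\big].
$$

Call the stratum *informative* if

$$
\operatorname{rank}A_c=J_c<K_j.\tag{4.1}
$$

**Theorem 3.** *The estimate $\tilde\theta$ is efficient if and only if no stratum is informative. This holds at every $\theta$ if $K_1\ge\dots\ge K_B$. Otherwise it fails at Lebesgue-almost every $\theta$.*

*Proof.* Within a stratum, the elements of $D_r$ are the right null vectors of $A_c$. Multiplying an invisible function by $p(z_{\bar r}\mid z_r)$ gives a left null vector, and every left null vector arises in this way. Thus $z_r\notin U_r$ exactly when $\operatorname{rank}A_c=J_c$. By Theorem 2, $D_r^\circ$ is the direct sum of the right null spaces of the informative strata. This proves the first assertion.

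If the $K_j$ are nonincreasing, then $J_c\ge K_j$ in every stratum. If $K_i<K_j$ for some $i<j$, consider the history in which only $Z_i$ is missing. Here $J_c=K_i<K_j$, and the rows of $A_c$ are free probability vectors. They are linearly independent for almost every $\theta$. ∎

In particular, the reduced estimate is efficient for any number of repeated binary measurements. No rank condition is needed.

### 4.1 Noniterative Efficient Estimates

For a stratum $c$, let $e_c$ be the vector whose $k$th entry indicates the event

$$
\{R_{\le j}=(r,F_j),\ Z_r=z_r,\ Z_j=k\},
$$

and let $y_c$ be its sample mean. Then $Ey_c=A_c^T\omega_c$, where

$$
\omega_c(z_{\bar r})=P\{Z_{<j}=(z_r,z_{\bar r}),\ R_{\le j}=(r,F_j)\}.
$$

For an informative stratum, let the columns of $G_c$ be a basis of the right null space of $A_c$. Put

$$
W_c=G_c\{G_c^T\operatorname{diag}(Ey_c)G_c\}^{-1}G_c^T,\qquad
X_c=\frac{\partial\{A_c(\theta)^T\omega_c\}}{\partial\theta^T},
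$$

with $\omega_c$ held fixed in the derivative. The matrix $W_c$ does not depend on the basis.

To estimate these quantities, set $\hat A_c=A_c(\tilde\theta)$. Select a stratum if $J_c<K_j$ and the $J_c$th singular value of $\hat A_c$ exceeds $n^{-1/4}$. For each selected stratum, compute $\hat W_c$ and $\hat X_c$ from $\hat A_c$, $y_c$ and

$$
\hat\omega_c=(\hat A_c\hat A_c^T)^{-1}\hat A_cy_c.
$$

Let $I_{\rm bm}$ be the information matrix per case of the reduced likelihood, and let $\hat I_{\rm bm}$ be the corresponding observed information. Summing over selected strata, define

$$
\hat\theta=\tilde\theta+\Big(\hat I_{\rm bm}+\sum_c\hat X_c^T\hat W_c\hat X_c\Big)^{-1}\sum_c\hat X_c^T\hat W_cy_c.\tag{4.2}
$$

If empty cells leave (4.2) undefined, any value may be used.

**Theorem 4.** *At every positive $\theta$ and every positive mechanism, $\hat\theta$ is regular and efficient. Its asymptotic covariance matrix is $I^{-1}$, where*

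$$
I=I_{\rm bm}+\sum_{c\text{ informative}}X_c^TW_cX_c.\tag{4.3}
$$

*Proof.* Let $S$ be the full-data score for $\theta$, and let $S_{\rm bm}$ be the reduced score. For a right null vector $\delta$ of $A_c$,

$$
E(\delta^Te_c\,S^T)=\delta^TX_c,\qquad E(\delta^Te_c)^2=\delta^T\operatorname{diag}(Ey_c)\delta.
$$

Different strata contribute orthogonal subspaces. Summing over the informative strata therefore gives

$$
\Pi S=S_{\rm bm}+\sum_cX_c^TW_ce_c.
$$

This vector has covariance matrix (4.3), and the minimum-variance gradient for $\theta$ is $I^{-1}\Pi S$.

Singular values are Lipschitz functions of a matrix, and $\tilde\theta-\theta=O_p(n^{-1/2})$. With probability tending to one, the selected strata are thus exactly the informative ones. On these strata $A_c$ has full row rank, so $\hat\omega_c$, $\hat X_c$ and $\hat W_c$ are consistent. Since $\hat W_c\hat A_c^T=0$ and $W_cEy_c=0$,

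$$
\hat W_cy_c=\hat W_c(y_c-\hat A_c^T\omega_c)=W_cy_c-W_cX_c(\tilde\theta-\theta)+o_p(n^{-1/2}).
$$

Substitution in (4.2) gives

$$
\hat\theta-\theta=I^{-1}\Big\{I_{\rm bm}(\tilde\theta-\theta)+\sum_cX_c^TW_cy_c\Big\}+o_p(n^{-1/2}).
$$

The influence function of $\tilde\theta$ is $I_{\rm bm}^{-1}S_{\rm bm}$, so that of $\hat\theta$ is $I^{-1}\Pi S$. The result follows from Theorem 1(a). ∎

For two variables with $J<K$, ZLK used the EM algorithm because closed-form ML estimates were unavailable. Formula (4.2) attains the bound without iteration.

### 4.2 Exact Agreement with Full ML

Under a rank condition, the agreement between reduced and full ML is exact.

**Theorem 5.** *Suppose that $\operatorname{rank}A_c=K_j$ in every stratum, as holds for almost every $\theta$ when $K_1\ge\dots\ge K_B$. Then, for some $\gamma>0$, with probability $1-O(e^{-\gamma n})$, $\tilde\theta$ is the unique full ML estimate of $\theta$.*

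*Proof.* Here $D_r=\{0\}$ for every incomplete $r$. Let $f$ have mean zero and be orthogonal to all observed-data scores at $(\theta,g)$. By Lemma 1, $f=\sum_rT_rd^r$, with the sum over complete histories. The function $s=\sum_rd^r$ is a score for $\theta$, and (2.6) gives $0=E(fs)=Ef^2$. Hence the scores span all functions of $O$ with mean zero.

The smooth map from $(\theta,g)$ to the observed cell probabilities therefore has a derivative onto the tangent space of the simplex. Its image contains a neighborhood of the true cell probabilities, which we may take to have positive entries. By Hoeffding's inequality, the sample proportions lie in this neighborhood with probability $1-O(e^{-\gamma n})$.

On that event the model fits the sample proportions exactly, and so every full ML estimate must reproduce them. Under (1.1), the conditional distribution of $Z_j$ given $Z_{<j}$ among cases observed through block $j$ is $p(z_j\mid z_{<j})$. The $\theta$-component of every full ML estimate is therefore $\tilde\theta$. ∎

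For a given sample, an exact fit can be checked by linear programming. With $\theta=\tilde\theta$ fixed, both the observed cell probabilities and the BCMAR restrictions are linear in $P(R=\cdot\mid Z)$. For $B=2$, this is the linear system in Section 3.2 of ZLK.

## 5. Numerical Example

Let $Z_1$ take two values with equal probabilities. Let $Z_2$ take three values, with conditional probabilities given by the rows of

$$
A=\begin{pmatrix}3/8+\delta&1/4&3/8-\delta\\3/8-\delta&1/4&3/8+\delta\end{pmatrix},\qquad|\delta|<3/8.
$$

Suppose that the true mechanism does not depend on $Z$, although the analyst does not assume this. Let $a$ be the probability that both variables are observed, and let $b$ be the probability that only $Z_2$ is observed. We estimate $\psi=P(Z_2=2)$ in the saturated model.

The function $\phi=1(Z_2=2)-1/4$ satisfies $E(\phi\mid Z_1)=0$ and $E\phi^2=3/16$. Thus $\dot\psi(s)=E(\phi s_2)$, and the contribution of $s_2$ to $\mathcal I_{\rm bm}(s)$ is $aEs_2^2$.

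For $\delta\ne0$, the single stratum is informative and $D_r^\circ$ is spanned by $\phi$. Hence

$$
\Delta_r(s)=b\{E(\phi s_2)\}^2/E\phi^2,
$$

which attains the upper bound in Theorem 1(b) at $s=\phi$. For $\delta=0$, the rows coincide and $D_r^\circ=\{0\}$. Table 1 gives the resulting variances.

**Table 1.** *Asymptotic variances for estimating $P(Z_2=2)$*

| Distribution | Rank of $A$ | Reduced ML, $V_{\rm bm}$ | Estimate (4.2), $V$ |
|---|---|---|---|
| $\delta\ne0$ | 2 | $3/(16a)$ | $3/\{16(a+b)\}$ |
| $\delta=0$ | 1 | $3/(16a)$ | $3/(16a)$ |

In the first row, the efficiency of reduced ML is $a/(a+b)$. This is $1/2$ when $a=b$, and it can be arbitrarily small.

The second row shows why compatible mechanisms matter. At $\delta=0$, a calculation using only paths through the true mechanism gives the smaller bound $3/\{16(a+b)\}$. But the data cannot reveal how the cases with only $Z_2$ observed are divided between the rows. No regular estimator attains that smaller value.

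## 6. BCMAR Data with Normal and Exponential Family Outcomes

### 6.1 Normal Blocks

Let $Z$ have a nonsingular normal distribution, with whole blocks of dimensions $m_1,\dots,m_B$. Consider the normal model with unrestricted mean and covariance matrix.

**Corollary 1.** *If $m_1\ge\dots\ge m_B$, the reduced ML estimate is efficient for almost every parameter value and every mechanism satisfying (C2′). Otherwise it is inefficient for almost every parameter value and every mechanism satisfying (C2).*

*Proof.* Let $\Gamma_r$ be the matrix of coefficients of $Z_{\bar r}$ in the regression of $Z_j$ on $Z_{<j}$. It has $m_j$ rows. For almost every parameter value, each $\Gamma_r$ has maximal rank.

If the dimensions are nonincreasing, this rank is $m_j$. For fixed $z_r$, the conditional mean of $Z_j$ then ranges over $\mathbb R^{m_j}$ as $z_{\bar r}$ varies. Completeness of the normal location family gives $D_r=\{0\}$, and Theorem 1(c) applies.

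If $m_i<m_j$ for some $i<j$, take the history in which only block $i$ is missing. Then $\Gamma_r$ has rank $m_i$. The conditional mean of $Z_{\bar r}$ given $(Z_r,Z_j)$ ranges over $\mathbb R^{m_i}$ as $z_j$ varies. Completeness now shows that the only invisible function is zero, so $D_r^\circ=D_r$.

Choose $\lambda\ne0$ with $\lambda^T\Gamma_r=0$. The function

$$
d=\lambda^T\{Z_j-E(Z_j\mid Z_{<j})\}
$$

belongs to $D_r$. It is also a score for the intercept of the regression. By (2.6), $\Delta_r(d)>0$. ∎

### 6.2 Missing Values within Blocks

When variables can be missing separately within a block, the mechanism has more freedom and block size no longer matters.

**Corollary 2.** *Assume (C1) and (C2′). For every variable $Y$ in a block $j\ge2$, suppose that $F_j\setminus\{Y\}\in\mathcal R_j$. For every earlier variable $Y'$ that can be missing, and almost every value of the remaining variables in blocks $1,\dots,j$, suppose that the conditional distributions of $Y$ indexed by $Y'$ are complete. That is, a function whose conditional mean exists and is zero for almost every value of $Y'$ must vanish. Then no information is lost.*

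*Proof.* Let $r$ be incomplete, choose $Y'$ missing under $r$, and take $d\in D_r$. For $u=F_j\setminus\{Y\}$, the difference $d-d_u$ does not involve $Y'$, by (2.2). Its conditional mean given $(Z_{<j},Z_u)$ is zero. Completeness gives $d=d_u$, so $d$ does not involve $Y$.

This holds for every $Y$ in block $j$. Since $p$ is positive with respect to a product measure, $d$ is a function of $Z_r$ alone. Hence $d=E(d\mid Z_{<j})=0$, and Theorem 1(c) applies. ∎

For normal data, the completeness condition holds when the relevant partial correlations are nonzero. For binary data, it holds when the relevant conditional odds ratios differ from one. If all patterns can occur, reduced ML is therefore efficient at almost every normal distribution and almost every distribution of binary variables, whatever the number and sizes of the blocks.

### 6.3 Two Blocks with an Exponential Family Outcome

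Finally, consider the setting of Section 7 of ZLK. The variable $Z_1$ has $J$ levels, $Z_2$ has density $p_l$ given $Z_1=l$, and the blocks are whole. Let $r$ be the history in which $Z_1$ is missing, and put

$$
\omega_l=P\{Z_1=l,\ R=(\emptyset,F_2)\},\qquad
q=\sum_l\omega_lp_l,\qquad
\dot q_s=\sum_l\omega_lp_l\,s_2(l,\cdot).
$$

The space $D_r$ is the orthogonal complement in $L^2(q)$ of the bounded functions $p_l/q$. Also, $E(T_rd)^2=\int d^2q$ and $E(T_rd\cdot s)=\int d\,\dot q_s$. If the $p_l$ are linearly independent, the only invisible function is zero, and (2.4) becomes

$$
\Delta_r(s)=\min_{\beta\in\mathbb R^J}\int\frac{(\dot q_s-\sum_l\beta_lp_l)^2}{q}.\tag{6.1}
$$

Without linear independence, the right side is an upper bound.

**Corollary 3.** *Let $p_l(y)\propto a(y)\exp\{\eta_lt(y)\}$, where $t$ is scalar and the $\eta_l$ are distinct interior points of the natural parameter space. Let $K$, with $2\le K\le\infty$, be the number of support points of $t(Z_2)$. The information matrix for $(\eta_1,\dots,\eta_J)$ lost by the reduced likelihood has rank*

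$$
\min(2J,K)-\min(J,K).
$$

*Proof.* A nonzero real exponential polynomial with $N$ coefficients and distinct real exponents has at most $N-1$ real zeros (Pólya and Szegő, 1976, Part V). The functions $p_l$ therefore span a space of dimension $\min(J,K)$. Together with their derivatives $\partial p_l/\partial\eta_l$, they span a space of dimension $\min(2J,K)$.

If $K\le J$, the two spaces coincide and the right side of (6.1) is zero. If $K>J$, the $p_l$ are linearly independent and (6.1) is exact. Every $\omega_l$ is positive, so $\dot q_s$ ranges over the span of the derivatives. The rank of (6.1) is then the difference of the two dimensions. ∎

For a binomial outcome with $N$ trials and distinct $\eta_l$, nothing is lost if and only if $N<J$. For a Poisson outcome with distinct $\eta_l$, the discarded cases reduce the bound for every nonzero linear combination of the $\eta_l$.

## 7. Discussion

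The information discarded by the block-monotone reduced likelihood separates into orthogonal contributions, one for each incomplete history. For whole categorical or normal blocks, the generic rule is that nothing is lost exactly when no block is larger than an earlier one. This explains both two-block findings of ZLK. Their condition $J\ge K$ is the first case of the rule. The loss in their exponential family example arises because a variable with finitely many levels precedes one with more.

Some questions remain. Condition (C1) excludes later blocks that are never entirely missing, and Lemma 1 uses the empty pattern in an essential way. Without (C2), we have proved a lower bound and sufficient conditions for zero loss, but not the exact formula at distributions where the mechanism is unidentified. We have exhibited estimators attaining the bound for the categorical models of Section 4 and for parametric models with zero loss. We have not constructed one for general continuous models.

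The efficiency of (4.2) is pointwise. As Table 1 shows, the bound can jump where a rank drops, so large samples may be needed near such distributions. Nonregular estimators may also exploit the inequality constraints on the mechanism there, and Theorem 1 does not describe their risk.
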